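\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf DoWG Telescoped: A Short Proof of Universal Parameter-Free Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khaled, Mishchenko, and Jin proved that DoWG (Distance over Weighted Gradients) needs no tuning to come within a logarithmic factor of tuned gradient descent, on both Lipschitz and smooth convex problems. We give a self-contained proof of both guarantees in less than a page. It selects the most frequent scale of the distance estimate and then sums one telescoping inequality. The same argument covers every number of iterations. In the Lipschitz case it reduces the logarithmic factor to its square root, and a two-dimensional example shows that this is sharp for DoWG.
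\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\tag{OPT}\label{eq:opt}
\min_{x\in\X} f(x)
\end{equation}
for a convex function $f$ and a closed convex set $\X\subset\mathbb{R}^d$ of finite diameter $D>0$. Fix a solution $x_*$ and write $f_*=f(x_*)$. After $T$ steps, projected gradient descent has error $\mathcal{O}(GD/\sqrt T)$ if $f$ is $G$-Lipschitz and $\mathcal{O}(LD^2/T)$ if $f$ is $L$-smooth. The two rates call for different stepsizes, each depending on constants that are usually unknown.

The DoWG method of \citet{kmj} attains both rates with one stepsize rule. Besides a starting point, it takes only a distance estimate $0<r_\epsilon<D$, and it loses only the factor
\[
\ell=\log_+\frac{D}{r_\epsilon}=1+\log\frac{D}{r_\epsilon}.
\]
The known proof has three layers. It splits a weighted regret into two sums and bounds them separately. It then finds a good output time through a lemma on ratios in increasing sequences. That lemma is vacuous for small $T$, so each rate needs a further argument for short runs. This leads us to ask:
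\begin{quote}\centering
Can one direct argument give both rates, for every $T$?
\end{quote}

\textbf{Contributions.} We give such an argument (Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth}). The idea is to \textbf{choose the output time first}, by counting the iterations spent at each distance scale. This fixes one radius for the whole proof. Shifting the squared distances to $x_*$ by a constant proportional to that radius makes the usual one-step inequality telescope, error term included. Table~\ref{tab:comparison} shows what is saved. Separately, Proposition~\ref{prop:example} shows that the resulting Lipschitz rate is tight.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\bf Task & \bf \citet{kmj} & \bf This paper\\
\midrule
Output time & Ratio lemma for increasing sequences & Most frequent scale\\
\addlinespace
Weighted error & Summation by parts against a running & One telescoping\\
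 & maximum, and the AdaGrad sum lemma & inequality\\
\addlinespace
Small $T$ & An extra case in each theorem & No extra case\\
\addlinespace
Overhead (Lipschitz, smooth) & $\ell,\ \ell$ & $\sqrt\ell,\ \ell$\\
\bottomrule
\end{tabular}
\caption{Two analyses of DoWG on \eqref{eq:opt}. The algorithm and the averaging weights are the same.}
\label{tab:comparison}
\end{table}

\section{Related Work}

\textbf{Analyses of DoWG.} The result we reprove consists of Theorems~3 and~4 of \citet{kmj}, whose proof adapts the analysis of DoG by \citet{dog}. \citet{kj} extend it to stochastic gradients. \citet{cn} extend the Lipschitz case to randomized feasibility updates and tighten the constants, keeping a full factor of $\ell$. We treat only the original deterministic method on a bounded domain.

\textbf{Choosing the output time.} Lemma~3 of \citet{dog} cuts time into equal blocks and finds one on which the distance estimate grows little. \citet{dadapt} and \citet{prodigy} use related lemmas, also with a lower bound on $T$. Lemma~30 of \citet{lz}, used by \citet{dada} and \citet{cn}, holds for all $T$, but for DoWG it costs an extra factor $(D/r_\epsilon)^{2/T}$. We instead group the iterations by scale, as in the classical doubling trick \citep{cbl}.

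\textbf{Borrowed ingredients.} Bounding a difference of squared distances to $x_*$ through the distance from $x_0$ is an idea of \citet{ch} and \citet{dog}. The inequality $(a^2-b^2)/a\le2(a-b)$ underlies the analysis of AdaGrad-type stepsizes \citep{acg,adagrad}. One-step telescoping with increasing weights is also familiar when the diameter is known; see, e.g., \citet{rod}. In the smooth case we bound the error by its own square root, following \citet{lyc} and \citet{kmj}.

\textbf{The square root of the logarithm.} \citet{prodigy} showed, for their method Prodigy, that squared-distance weights lead to a $\sqrt{\log}$ overhead. Our last step in the Lipschitz case uses the same observation, which could also be inserted into the original DoWG proof. They further note that the iterates of such methods move away from $x_0$ at most geometrically fast, a fact we use for one step, and they prove a lower bound for short runs.

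\section{Algorithm and theory}

We recall the method, specify the output time, and state the two guarantees. The proofs follow in the supplementary material.

\subsection{DoWG}

Let $\Pi_\X$ be the Euclidean projection onto $\X$, and let $g_k$ be a subgradient of $f$ at $x_k$. Given $x_0\in\X$ and $0<r_\epsilon<D$, DoWG sets $\bar r_{-1}=r_\epsilon$ and $v_{-1}=0$. For $k=0,\dots,T-1$ it computes
\begin{equation}\tag{DoWG}\label{eq:dowg}
\begin{aligned}
\bar r_k&=\max\{\bar r_{k-1},\norm{x_k-x_0}\}, &\qquad v_k&=v_{k-1}+\bar r_k^2\norm{g_k}^2,\\
\eta_k&=\bar r_k^2/\sqrt{v_k}, & x_{k+1}&=\Pi_\X(x_k-\eta_kg_k).
\end{aligned}
\end{equation}
If $g_0=0$, then $x_0$ is optimal and the method stops. We therefore assume $g_0\neq0$, so that $v_k>0$ for all $k\ge0$.

\textbf{Output.} Call the integer $\lfloor\log(\bar r_k/r_\epsilon)\rfloor$ the \emph{scale} of iteration $k$. Pick a most frequent scale among $k=0,\dots,T-1$, and let $t-1$ be the last of these iterations with that scale. The output is
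\[
\bar x_t=\frac{\sum_{k<t}\bar r_k^2x_k}{\sum_{k<t}\bar r_k^2},
\]
where all sums start at $k=0$. Computing $t$ requires neither function values nor problem constants.

\subsection{Convergence guarantees}

\textbf{Nonsmooth analysis.} Since $\ell\ge1$, the first theorem implies the rate $\mathcal{O}(GD\ell/\sqrt T)$ of \citet[Theorem~3]{kmj}.

\begin{theorem}[Lipschitz $f$]\label{thm:nonsmooth}
Let $f$ be convex and $G$-Lipschitz, in the sense that the subgradients satisfy $\norm{g_k}\le G$. For every $T\ge1$, the output of \eqref{eq:dowg} satisfies
\[
f(\bar x_t)-f_*\le 4e\,\frac{GD}{\sqrt T}\sqrt{\log_+\frac{D}{r_\epsilon}}.
\]
\end{theorem}

\textbf{Smooth analysis.} The same output attains the rate of \citet[Theorem~4]{kmj}.

\begin{theorem}[Smooth $f$]\label{thm:smooth}
Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex, with an $L$-Lipschitz gradient and a global minimizer $x_*\in\X$. For every $T\ge1$, the output of \eqref{eq:dowg} satisfies
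\[
f(\bar x_t)-f_*\le 32e^2\,\frac{LD^2}{T}\log_+\frac{D}{r_\epsilon}.
\]
\end{theorem}

\textbf{Comparison with the original statements.} Our hypotheses spell out what \citet{kmj} use. Their Lipschitz proof uses $\norm{g_k}\le G$. Their smooth proof rests on their Fact~1, which needs $f$ to be smooth and bounded below by $f_*$ on $\mathbb{R}^d$. One might try to impose the Lipschitz property, smoothness, or minimality of $x_*$ only within $\X$. Section~\ref{sec:sharp} shows that each of these readings makes the corresponding rate false.

Our index $t$ lies in $\{1,\dots,T\}$, as in the original proofs, whereas the original statements have $t\le T-1$. To get that range for $T\ge2$, apply our theorems with horizon $T-1\ge T/2$. For $T=1$, read the empty average $\bar x_0$ as $x_0=\bar x_1$.

\textbf{Comparison with the original proof.} The original regret bound involves $\bar r_t$, whose square is not among the weights of $\bar x_t$. In a general increasing sequence each term may dwarf all earlier ones, and this is why the ratio lemmas lose their force for small $T$. But a DoWG step has length at most $\bar r_k$, so we can work with $R=\bar r_{t-1}$, and a plain count suffices.

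The rest is a discrete product rule. With $s_k=\sqrt{v_k}$ and $b_k=\mathrm{const}-\norm{x_k-x_*}^2$, the one-step inequality has a progress term $s_k(b_{k+1}-b_k)$ and an error term of at most $2R^2(s_k-s_{k-1})$. If the constant makes $b_k\ge2R^2$, their sum is at most the increment of the product $s_{k-1}b_k$. The iterates stay within $2R$ of $x_0$, so this can be arranged with $b_k=\mathcal{O}(DR)$.

\clearpage
\part*{Supplementary material}

\section{An algorithm-independent fact}

Smoothness enters only through the following standard inequality.

\begin{fact}\label{fact:smooth}
If $f$ is $L$-smooth and $f\ge f_*$ on $\mathbb{R}^d$, then $\norm{\nabla f(x)}^2\le2L(f(x)-f_*)$ for all $x$.
\end{fact}
\begin{proof}
With $g=\nabla f(x)$, smoothness gives $f_*\le f(x-g/L)\le f(x)-\frac1L\norm g^2+\frac1{2L}\norm g^2$.
\end{proof}

\section{Proofs for DoWG}

For the output time $t$, put
\[
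R=\bar r_{t-1},\qquad W=\sum_{k<t}\bar r_k^2,\qquad S=\sum_{k<t}\bar r_k^2\,(f(x_k)-f_*).
\]
Jensen's inequality gives $f(\bar x_t)-f_*\le S/W$.

\begin{lemma}\label{lem:main}
For any convex $f$, we have $R^2/W\le e^2\ell/T$ and $S\le4DR\sqrt{v_{t-1}}$.
\end{lemma}
\begin{proof}
Since $r_\epsilon\le\bar r_k\le D$, there are at most $\ell$ scales. So at least $T/\ell$ indices $k<t$ have the chosen scale, and each of them has $\bar r_k\ge R/e$. This proves the first bound.

For the second, let $s_k=\sqrt{v_k}$, $d_k=\norm{x_k-x_*}$, and $b_k=4DR+d_0^2-d_k^2$. By the triangle inequality,
\[
|b_k-4DR|=(d_0+d_k)\,|d_0-d_k|\le2D\norm{x_k-x_0}.
\]
For $k<t$ we have $\norm{x_k-x_0}\le R$, so $b_k\ge2DR\ge2\bar r_k^2$. The last step has length at most $R^2\norm{g_{t-1}}/s_{t-1}\le R$, so $\norm{x_t-x_0}\le2R$ and $b_t\le8DR$.

Nonexpansiveness of the projection and convexity give $d_{k+1}^2\le d_k^2-2\eta_k(f(x_k)-f_*)+\eta_k^2\norm{g_k}^2$. Multiply by $s_k$, and substitute $\eta_k=\bar r_k^2/s_k$ and $\bar r_k^2\norm{g_k}^2=s_k^2-s_{k-1}^2$. For $k<t$ this yields
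\begin{align*}
2\bar r_k^2\,(f(x_k)-f_*)
&\le s_k(b_{k+1}-b_k)+\bar r_k^2\,\frac{s_k+s_{k-1}}{s_k}\,(s_k-s_{k-1})\\
&\le s_k(b_{k+1}-b_k)+b_k(s_k-s_{k-1})\\
&=s_kb_{k+1}-s_{k-1}b_k,
\end{align*}
where the second line uses $s_{k-1}\le s_k$ and $2\bar r_k^2\le b_k$. As $s_{-1}=0$, summing gives $2S\le s_{t-1}b_t\le8DR\,s_{t-1}$.
\end{proof}

\subsection{Smooth case}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fact~\ref{fact:smooth} gives $v_{t-1}\le2LS$. By Lemma~\ref{lem:main}, $S^2\le32LD^2R^2S$, and hence
\[
S/W\le32LD^2R^2/W\le32e^2LD^2\ell/T.\qedhere
\]
\end{proof}

\subsection{Nonsmooth case}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
Here $v_{t-1}\le G^2W$, so Lemma~\ref{lem:main} gives
\[
S/W\le4GDR/\sqrt W\le4e\,GD\sqrt{\ell/T}.\qedhere
\]
\end{proof}

\section{Sharpness of the rate and the hypotheses}\label{sec:sharp}

The proofs above do not depend on this section. We slow DoWG down by making every gradient almost orthogonal to the domain.

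\begin{proposition}\label{prop:example}
Let $\X=[0,1]\times\{0\}$, so that $D=1$, and let $x_0=(1,0)$. Take $r_\epsilon\le1/4$, $T\ge\ell$, and $\delta=\sqrt{\ell/(8T)}$. Run \eqref{eq:dowg} on $f(u,y)=(\delta u+y)^p/p$ with $p\in\{1,2\}$. Then every convex combination $x$ of $x_0,\dots,x_T$ satisfies $f(x)-f_*\ge(\delta/2)^p/p$.
\end{proposition}
\begin{proof}
Write $x_k=(u_k,0)$ and $W_k=\sum_{i<k}\bar r_i^2$. Since $f_*=0$, it suffices to show that $u_k\ge1/2$ for $k\le T$. The gradient $g_k$ is $(\delta,1)$ if $p=1$ and $\delta u_k(\delta,1)$ if $p=2$. Thus $u_k$ and $\norm{g_k}$ are nonincreasing, and $v_k\ge W_{k+1}\norm{g_k}^2$. It follows that
\[
u_k-u_{k+1}\le\delta\eta_k\norm{g_k}\le\frac{\delta\bar r_k^2}{\sqrt{W_{k+1}}}\le2\delta\bigl(\sqrt{W_{k+1}}-\sqrt{W_k}\bigr).
\]
Summing gives $(1-u_k)^2\le4\delta^2W_k$. Put $U_k=r_\epsilon^2+4\delta^2W_k$. Then $\bar r_k^2\le U_k$, so $U_{k+1}\le(1+4\delta^2)U_k$. For $k\le T$ we conclude that
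\[
(1-u_k)^2\le U_k\le r_\epsilon^2e^{\ell/2}=\sqrt e\,r_\epsilon^{3/2}<1/4.\qedhere
\]
\end{proof}

Since $\delta^2\le1/8$, we have $\delta/\sqrt{1+\delta^2}\ge\frac13\sqrt{\ell/T}$. The proposition therefore has the following consequences.
\begin{enumerate}
\item[(a)] \emph{Theorem~\ref{thm:nonsmooth} is tight.} For $p=1$ the gradients have norm $G=\sqrt{1+\delta^2}$, and the error is at least $\frac16GD\sqrt{\ell/T}$.
\item[(b)] \emph{The constant $G$ must bound the subgradients.} The restriction of the same function to $\X$ is $\delta$-Lipschitz, yet the error is at least $\delta D/2$ however large $T$ is.
\item[(c)] \emph{A constrained minimizer does not suffice in Theorem~\ref{thm:smooth}.} The same function is $L$-smooth for every $L>0$, while its error is positive and independent of $L$. A nonzero gradient at the optimum is a known obstacle for AdaGrad-type stepsizes \citep{env}.
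\item[(d)] \emph{Smoothness only on $\X$ does not suffice either.} For $p=2$ the origin is a global minimizer, and $\nabla f$ is Lipschitz on $\X$ with constant $L=\delta\sqrt{1+\delta^2}$. The error is at least $\frac1{24}LD^2\sqrt{\ell/T}$, which is not $\mathcal{O}(LD^2\ell/T)$.
\end{enumerate}

\end{document}
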